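\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{\bf A short proof that approximate two-dimensional nonlinear
optimization on independence systems is intractable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee, Onn and Weismantel proved that a $\rho n$-best solution for a nonlinear
function of two linear criteria, over an $n$-element independence system given
by a linear-optimization oracle, cannot be computed in polynomial time.
Their proof relies on Frankl's Erd\H{o}s-Ko-Rado theorem for direct products.
We give a self-contained proof consisting of one identity and one elementary
count. It also shows that, for some constant $\gamma>0$, even a
$\gamma n^2$-best solution takes $2^{\Omega(n)}$ queries.
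\end{abstract}

\section{Introduction}

Let $S\subseteq\{0,1\}^n$ be a set of feasible points, let the rows of an
integer $d\times n$ matrix $W$ be $d$ linear criteria, and let
$f:\Z^d\rightarrow\Z$ combine them into a single objective. We are concerned
with the problem
\begin{equation}\label{problem}
\min\{f(Wx)\ :\ x\in S\}\ .
\end{equation}
Throughout, $S$ is an {\em independence system}, meaning that it is nonempty
and closed downwards in $\{0,1\}^n$. It is accessible only through a
{\em linear-optimization oracle}, which answers a query $c\in\Z^n$ with some
$x\in S$ maximizing $cx$. An algorithm has to be correct whichever maximizers
the oracle returns. Approximation is measured by rank: $x^*\in S$ is an
{\em $r$-best solution} if the objective takes at most $r$ distinct values
below $f(Wx^*)$ on $S$.

For $d=1$ and weights from a fixed finite set of positive integers, Lee, Onn
and Weismantel \cite{LOW1} found an $r$-best solution in polynomial time, with
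$r$ depending only on that set. In \cite[Theorem 2.1]{LOW2} they showed that
nothing similar is possible for $d=2$: for explicit $W$ and $f$, a
$\frac1{17}n$-best solution takes at least $2^{\frac14\sqrt n}$ queries.
A lower bound for submodular maximization with the same kind of oracle was
later obtained by Bruggmann and Zenklusen \cite{BZ}.

The proof in \cite{LOW2}, the only earlier one we know of, splits the ground
set into two halves and adds a hidden set, with all its subsets, to a fixed
system $S^*$. An exchange identity shows that two sets which both beat $S^*$
on a query have a large intersection in the first half {\em or} in the second.
This alternative is handled by Frankl's intersection theorem for direct
products \cite{Fra}, applied to each pair of cardinalities separately. One then
counts supersets, sums over the pairs, and estimates ratios of binomial
coefficients.

In this note we hide {\em the same set in both halves}, and compare the hidden
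sets themselves. The alternative disappears, and all hidden sets detected by a
query are close to any one of them. If the hidden set picks one cell from each
row of a grid, then counting the sets close to it is immediate. So no
intersection theorem, splitting by cardinality, superset count or binomial
estimate is needed. The function $f$, the system $S^*$, the exchange identity
and the concluding adversary argument are those of \cite{LOW2}, whose scheme
goes back to \cite{LOW1}. Our count is the usual crude bound on the size of a
Hamming ball. Everything used is proved below.

The width $b$ of the grid is a free parameter. One choice gives exactly the
$W$ and $f$ of \cite{LOW2}. Another raises the approximation rank to order
$n^2$ and the number of queries to $2^{\Omega(n)}$. We have not optimized the
constants, and do not know how large $\gamma$ can be while a
$\gamma n^2$-best solution remains intractable.

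\section{Approximation requires exponentially many queries}

The following statement contains \cite[Theorem 2.1]{LOW2}, which concerns the
case $b=l\geq2^{10}$.

\begin{theorem}\label{main}
For $\rho=\frac1{17}$, finding a $\rho n$-best solution of (\ref{problem})
over independence systems given by linear-optimization oracles admits no
polynomial time algorithm, even if $d=2$, all columns of $W$ are unit vectors,
and $f$ is an explicit function with support in $\{0,1,\dots,n\}^2$.

\medskip\noindent
More precisely, take integers $l\geq1$ and $b\geq3$, and put $k:=7l$,
$m:=8lb$, $n:=2m$. Let $W$ and $f$ be given by
$Wx:=(x_1+\cdots+x_m,\ x_{m+1}+\cdots+x_n)$ and
$$
f(y_1,y_2)\ :=\
\begin{cases}
(y_1-k)-l(y_2-k)-1 & \text{if } k+1\leq y_1,y_2\leq k+l\,,\\
0 & \text{otherwise}\,.
\end{cases}
$$
If $0\leq r<l^2$, then an algorithm that returns an $r$-best solution for all
independence systems $S\subseteq\{0,1\}^n$ makes more than $8^l$ queries on
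one of them. In particular, for $b=l\geq3$, so that $m=8l^2$, a
$\frac1{17}n$-best solution takes more than $2^{\frac34\sqrt n}$ queries.
\end{theorem}

\begin{proof}
Index the first $m$ coordinates, and also the last $m$, by the cells of a grid
with $8l$ rows and $b$ columns. A point of $\{0,1\}^n$ is then a pair
$X=(X_1,X_2)$ of sets of cells, and $WX=(|X_1|,|X_2|)$. We write $cX$ or
$c(X_1,X_2)$ for its inner product with $c\in\Z^n$.

A {\em transversal} is a set $A$ consisting of one cell from each row. There
are $b^{8l}$ transversals, each of size $8l=k+l$. Define independence systems
$$
S^*\ :=\ \{X\ :\ |X_1|\leq k\ \text{ or }\ |X_2|\leq k\}\,,\qquad
S_A\ :=\ S^*\cup\{X\ :\ X_1,X_2\subseteq A\}\ .
$$
The objective vanishes on $S^*$. On $S_A$ it also takes the values $i-lj-1$
for all $1\leq i,j\leq l$, which are the $l^2>r$ numbers $-1,\dots,-l^2$. Hence
\begin{equation}\label{gap}
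\text{no point of $S^*$ is an $r$-best solution over $S_A$.}
\end{equation}

For a query $c\in\Z^n$ put $\mu(c):=\max\{cX:X\in S^*\}$. Say that $c$
{\em detects} the transversal $A$ if $cU>\mu(c)$ for some $U$ with
$U_1,U_2\subseteq A$.

\medskip\noindent
{\em Claim:} A query detects at most $2^{8l}b^l$ transversals.

\medskip\noindent
{\em Proof of Claim:} We may assume that $c$ detects some $A$, with witness
$U$, and we fix both. Let $B$ be any transversal detected by $c$, with witness
$V$. Then
$$
c(U_1\cap V_1,\,U_2\cup V_2)\ +\ c(U_1\cup V_1,\,U_2\cap V_2)
\ =\ cU+cV\ >\ 2\mu(c)\ ,
$$
so one of the two points on the left lies outside $S^*$. As $U_1\cap V_1$ and
$U_2\cap V_2$ are both contained in $A\cap B$, this forces $|A\cap B|>k=7l$.
Thus $B$ differs from $A$ in fewer than $l$ rows. There are at most $2^{8l}$
choices for the set of these rows, and then at most $b^l$ choices for the
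cells of $B$ in them. This proves the claim.

\medskip
Now run a correct algorithm with an oracle for $S^*$. It makes some number $q$
of queries and returns a point of $S^*$. Suppose that some transversal $A$ is
detected by none of these queries. Then every answer received is also a
maximizer over $S_A$. So the same run, with the same output, occurs with a
valid oracle for $S_A$, contradicting (\ref{gap}). Hence all $b^{8l}$
transversals are detected, and the claim gives
$$
q\ \geq\ \frac{b^{8l}}{2^{8l}b^l}\ =\ \left(\frac{b^7}{2^8}\right)^{l}
\ \geq\ \left(\frac{2187}{256}\right)^{l}\ >\ 8^l\ .
$$
Finally, if $b=l$ then $n=16l^2$. So $r=\frac1{17}n$ is less than $l^2$, and
$8^l=2^{\frac34\sqrt n}$, which grows faster than any polynomial in $n$.
\end{proof}

Taking $b=3$ instead, so that $n=48l$, we obtain a stronger form of
intractability.

\begin{corollary}
Let $n$ be a positive multiple of $48$, and let $W$ and $f$ be as in
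Theorem \ref{main} with $b=3$. For every $0\leq r<(n/48)^2$, finding an
$r$-best solution takes more than $2^{n/16}$ queries.
\end{corollary}

Both the rank and the exponent are best possible up to constant factors.
The objective takes at most $(m+1)^2$ values, so every feasible point is
$(m+1)^2$-best. Also, $2^n$ queries determine $S$, since a point
$z\in\{0,1\}^n$ belongs to $S$ exactly when the answer $x$ to the query $c=z$
satisfies $x\geq z$.

\end{document}
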